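# Lattice Points and Minimax Regret Exponents for Distributed Aggregative Optimization with Users' Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the dynamic regret can be in personalized online aggregative optimization. In every round, each agent receives one batch of $\mathcal Q\ge2$ exact values of its user's current cost, and it must choose the batch before the current aggregate has crossed the network. We consider smooth, strongly convex global costs whose unconstrained minimizer is feasible and moves by at most $\zeta$ per round. The aggregate is $d$-dimensional, and its local rules vary through scalar gains and offsets. The available guarantee has a floor due to local variations and learning errors. We remove this floor and determine the optimal exponent as $\zeta\to0$, with all other parameters fixed. If the derivatives of all orders of the users' costs are uniformly Lipschitz, the minimax average regret of randomized algorithms is $\zeta^{2/(1+\min\{2,\lambda\})+o(1)}$. Here $\lambda$ is the least value of $w_1+\dots+w_d$ for which the simplex $\{v\ge0: w^\top v<1\}$ contains at most $\mathcal Q/2$ lattice points. If only the gradients are Lipschitz, the rate is $\Theta(\zeta^{2/(1+d)})$ for every $\mathcal Q\geq 2$. The lower bounds apply to every learning mechanism.

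**Keywords:** Distributed Optimization, Online Optimization, Lower Bounds, Log Canonical Threshold

## 1. Introduction

In aggregative optimization, the agents of a network minimize a sum of costs that are coupled through an average of local contributions. The framework is due to Li et al. (2021a), and online versions are studied in Li et al. (2021b); Carnevale et al. (2022). When the agents serve people, part of each cost is unknown and has to be inferred from feedback. This is the subject of personalized optimization, see Simonetto et al. (2021); Carnevale and Notarstefano (2022).

Brumali et al. (2024) treat the case in which the users' costs and the aggregation rules all change over time. In their scheme, ANN-PAT, each agent collects $\mathcal Q$ values of the current user's cost, fits a neural network, and differentiates it. Their bound on the average dynamic regret has order
$$\zeta^2+\eta^2+\omega^2+b^2. \tag{1}$$
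Here $\zeta$, $\eta$, and $\omega$ bound the variations of the minimizer, of the gradients with respect to the aggregate, and of the aggregation rules, while $b$ is an assumed bound on the learning error. Thus (1) does not vanish even when the minimizer stands still. The later schemes of Brumali et al. (2025) and Mehrnoosh et al. (2026) use fewer samples, but they are analyzed for static problems.

Lower bounds for tracking a minimizer are given in Madden et al. (2021); Hadiji et al. (2024). They show that a squared error of order $\zeta^2$ is unavoidable. In centralized online optimization, two function values per round essentially recover the dependence on the horizon obtained with gradients (Agarwal et al., 2010). One might therefore expect that a few samples per round suffice to bring (1) down to $\zeta^2$.

This paper shows that the floor in (1) can be removed, but that no fixed number of samples yields $\zeta^2$ in the worst case. An agent needs a derivative of the current cost at the current aggregate. By the time it knows that aggregate, the cost can no longer be sampled.

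We determine the resulting exponent for exact batch feedback, smooth strongly convex costs with feasible unconstrained minimizers, and aggregation rules that vary through gains and offsets. For fixed $\eta,\omega>0$, $\mathcal Q\ge2$, and infinitely smooth users' costs, it is $2/(1+\min\{2,\lambda\})$, with $\lambda$ as in the abstract. With a planar aggregate, for example, $2$, $4$, $6$, $8$, and $10$ samples give the exponents $2/3$, $4/5$, $1$, $1$, and $12/11$. We also obtain the sharp rate for costs with Lipschitz gradients. To our knowledge, no lower bound of order larger than $\zeta^2$ has been published for this setup.

The upper bound combines interpolation on lower sets (Dyn and Floater, 2014) with higher-order kernels (Polyak and Tsybakov, 1990). The main difficulty is to show that no other arrangement of the samples does better. We pass to limits of arbitrary sample sets and use the semicontinuity theorem of Demailly and Kollár (2001). Our reduction to monomials follows de Fernex et al. (2004). Testing two hypotheses on successive time blocks is standard, see Besbes et al. (2015). So is the use of bump functions in sampling problems, see Krieg and Ullrich (2026).

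Section 2 fixes the model, and Section 3 states the algorithm and the results. Section 4 contains the proofs. Section 5 evaluates the exponent in examples.

**Notation:** We let $\mathbb N=\{0,1,\dots\}$ and $z^\alpha=\prod_j z_j^{\alpha_j}$. The symbol $\odot$ is the entrywise product, $e_k$ is the $k$-th unit vector, and $P_X$ is the projection on $X$. A set $A\subset\mathbb N^d$ is a *lower set* if $\alpha\in A$, $\alpha'\in\mathbb N^d$, and $\alpha'\le\alpha$ imply $\alpha'\in A$. The *leading exponent* of a nonzero polynomial is its lexicographically largest exponent. The *affinity* of two probability laws is $\operatorname{aff}(P,P')=\int\sqrt{dP\,dP'}$. It does not decrease under measurable maps, and $\int\min(dP,dP')\ge\operatorname{aff}(P,P')^2/2$ (Tsybakov, 2009, Ch. 2).

## 2. Problem Formulation

A network of $N\ge2$ agents communicates over a connected undirected graph of diameter $D$. At round $t$ it faces the problem
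$$\min_{x\in X}\ F_t(x):=\sum_{i=1}^N f_{i,t}(x_i,\sigma_t(x)),\qquad \sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i)\in\mathbb R^d. \tag{2}$$
Here $X=X_1\times\dots\times X_N\subset\mathbb R^n$, and each $X_i\subset\mathbb R^{n_i}$ is a fixed compact convex set with the origin in its interior. The local cost is $f_{i,t}=V_{i,t}+U_{i,t}$, where $V_{i,t}$ is the engineering cost and $U_{i,t}$ is the unknown user's cost. Both are defined on $\mathbb R^{n_i}\times\mathbb R^d$. The sequence of problems is fixed before the algorithm runs.

In round $t$, agent $i$ performs the following steps in order.

1. It plays $x_{i,t}\in X_i$.
2. It observes $V_{i,t}$ and $\phi_{i,t}$.
3. It submits a batch of $\mathcal Q\ge2$ points of $\mathbb R^{n_i}\times\mathbb R^d$ and receives the exact values of $U_{i,t}$ there.
4. It exchanges messages with its neighbors.

This is the timing of ANN-PAT. We allow common randomness, unlimited memory and computation, and messages of any size. In particular, data *flooded* in round $t$ are known to all agents before round $t+D$. With $x_t^\star$ the solution of (2), the dynamic regret is
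$$R_T:=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^\star)\big).$$
Throughout the paper, $q:=\lfloor\mathcal Q/2\rfloor$.

## 3. RAI: Algorithm Description and Minimax Properties

This section introduces RETROSPECTIVE AGGREGATIVE INTERPOLATION (RAI). The agents sample around a random guess of the aggregate, and they process the samples once the true aggregate has arrived. Sections 3.1 and 3.2 describe these two steps. Section 3.3 states the upper and lower bounds.

The parameters of RAI are integers $\beta,m\ge1$, a nonempty lower set $A$ with $|A|\le q$, and widths $h\in(0,1]^d$. With $\omega$ a bound on the per-round variation of the aggregation rules, we set
$$\bar h:=\max_jh_j,\qquad \Delta:=\max_{\alpha\in\mathbb N^d\setminus A}h^\alpha,\qquad \Pi:=\prod_{j=1}^d\Big(1+\frac{D\omega}{h_j}\Big).$$

### 3.1. Sampling before the Aggregate Is Known

The following class of rules includes the time-varying weighted means simulated in Brumali et al. (2024). Remark 1 covers general rules.

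**Assumption 1 (Aggregation Rules)** *We have $\phi_{i,t}=l_{i,t}\phi_i+\xi_{i,t}$, with $l_{i,t}\in\mathbb R$, $\xi_{i,t}\in\mathbb R^d$, and a fixed differentiable map $\phi_i$ known to agent $i$.*

Suppose that the decision has been held at $x$ for at least $D$ rounds, so that all agents know $\sigma_{t-D}(x)$ and every $\nabla\phi_i(x_i)$. They draw, uniformly and independently, a common coordinate $k\in\{1,\dots,n\}$ and a common center
$$c\in\sigma_{t-D}(x)+\prod_{j=1}^d[-D\omega-h_j,\ D\omega+h_j].$$
Let $v_i:=\operatorname{col}(e_k^{(i)},\partial_k\sigma_t(x))$, where $e_k^{(i)}$ is the $i$-th block of $e_k$. The chain rule gives
$$\partial_kF_t(x)=\sum_{i=1}^N\nabla f_{i,t}(x_i,\sigma_t(x))^\top v_i. \tag{3}$$
The agent $o$ that owns coordinate $k$ knows $v_o$. By Assumption 1, every other agent knows $v_i$ up to the scalar $l_{o,t}$.

Hence each agent can take a difference quotient of $U_{i,t}$, with step $\bar h^\beta$, along a unit vector parallel to $v_i$. It does so at the nodes $(x_i,c+h\odot\alpha)$, $\alpha\in A$, which uses at most $\mathcal Q$ values. Once $v_i$ is known, rescaling gives estimates $\tilde a_{i,\alpha}$ of $\nabla U_{i,t}(x_i,c+h\odot\alpha)^\top v_i$.

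### 3.2. Learning Mechanism Based on Retrospective Interpolation

The polynomials $\prod_j\binom{z_j}{\alpha_j}$, $\alpha\in A$, lie in $\operatorname{span}\{z^\alpha:\alpha\in A\}$, and their values on $A$ form a unitriangular matrix. This space therefore has a Lagrange basis $(\ell_\alpha)_{\alpha\in A}$ for the nodes $A$.

We also fix a bounded function $\mathcal K$, supported on $[-1,1]^d$, such that
$$2^{-d}\int\mathcal K(z)p(z)\,dz=p(0)\quad\text{for all polynomials }p\text{ of degree at most }\beta+q. \tag{4}$$
For instance, one can take the Riesz representer of $p\mapsto p(0)$.

When $\sigma_t(x)$ arrives, agent $i$ defines $z$ by $c=\sigma_t(x)+h\odot z$. Its report $\hat a_{i,t}$ and the network's gradient estimate $\hat g_t$ are
$$\hat a_{i,t}:=\nabla V_{i,t}(x_i,\sigma_t(x))^\top v_i+\sum_{\alpha\in A}\ell_\alpha(-z)\tilde a_{i,\alpha},\qquad \hat g_t:=n\,\Pi\,\mathcal K(z)\Big(\sum_{i=1}^N\hat a_{i,t}\Big)e_k. \tag{5}$$

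### 3.3. RETROSPECTIVE AGGREGATIVE INTERPOLATION

RAI works in epochs of $m+3D$ rounds. In an epoch starting at $t_0$, round $t$ is *active* if $t_0+D\le t<t_0+D+m$. The other rounds give the flooded data time to arrive.

**Algorithm 1:** RAI (one epoch, agent $i$)

```
Input: x_i in X_i (arbitrary in the first epoch)
flood ∇φ_i(x_i)
for t = t_0, ..., t_0 + m + 3D − 1 do
    play x_i and flood φ_{i,t}(x_i)
    Measure:  if t is active, draw (k, c) and sample as in Section 3.1;
              the owner of k floods ∂_k σ_t(x)
    Learning: if t − D is active, compute its report (5) and flood it
end
Optimization: x_i ← P_{X_i}[ x_i − (1/(L_1 m)) Σ_{t active} (block i of ĝ_t) ]
```

The remaining assumptions are required for all $i$ and $t$.

**Assumption 2 (Global Cost)** *$F_t$ is $\mu$-strongly convex on $\mathbb R^n$ and has an $L_1$-Lipschitz gradient, with $0<\mu<L_1$. Its unconstrained minimizer belongs to $X$.*

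The last condition gives $F_t(x)-F_t(x_t^\star)\le\frac{L_1}2\|x-x_t^\star\|^2$, an inequality also used to derive (1).

**Assumption 3 (Smoothness of Order $\beta$)** *$V_{i,t}$ and $\phi_{i,t}$ are differentiable, and $\phi_{i,t}$ is $L_3$-Lipschitz. All partial derivatives of $U_{i,t}$ of orders $1,\dots,\beta$ exist and are $B$-Lipschitz, with $B>0$. The value $\beta=\infty$ means that this holds for all orders.*

**Assumption 4 (Variations)** *We have $\|x_{t+1}^\star-x_t^\star\|\le\zeta$. Moreover, $\|\phi_{i,t+1}-\phi_{i,t}\|\le\omega$ on $X_i$ and $\|\nabla_2f_{i,t+1}-\nabla_2f_{i,t}\|\le\eta$ on $X_i\times\mathbb R^d$, where $\nabla_2$ is the gradient in the aggregate.*

**Theorem 1 (Upper Bound)** *Let Assumptions 1–4 hold with $\beta<\infty$. There is a constant $C$, depending only on $N,D,n,d,X,\mathcal Q,\mu,L_1,L_3,B,\beta$, such that RAI with $m\ge C\Pi$ satisfies, for all $T\ge1$,*
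$$\mathbb E R_T\le Cm+CT\Big(m^2\zeta^2+\bar h^{2\beta}+\frac{\Pi\Delta^2}{m}\Big). \tag{6}$$

For $0<\omega\le1$, the choice $A=\{0\}$, $h_j=\omega$ already gives average regret $O(\zeta^2+\omega^2)$. This is (1) without $\eta$ and $b$. For $\omega=0$, letting $h\to0$ gives $O(\zeta^2)$. Unlike ANN-PAT, however, RAI uses flooding and common randomness, and its tuning uses the variation bounds.

We now fix the graph and all parameters except $\zeta$, with $\eta,\omega>0$. The minimax average regret is
$$\mathcal R(\zeta):=\limsup_{T\to\infty}\ \frac1T\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb ER_T.$$
The instances are those satisfying Assumptions 1–4. The algorithms follow the protocol of Section 2 and may know $T$ and all parameters. We also define
$$A_w:=\{\alpha\in\mathbb N^d:w^\top\alpha<1\},\qquad \lambda:=\lambda_d(q):=\min\big\{\|w\|_1: w\in[0,\infty)^d,\ |A_w|\le q\big\}. \tag{7}$$
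Every feasible $w$ has $w_j\ge1/q$, since otherwise $0,e_j,\dots,qe_j\in A_w$. The minimum exists because $|A_w|$ is lower semicontinuous in $w$. By the formula of Howald (2001), $\lambda$ is the least log canonical threshold of a monomial ideal of colength at most $q$. We will not need this interpretation.

**Theorem 2 (Lower Bound)** *Let $\eta,\omega>0$. Suppose that either*

*(a) $\beta\le\infty$ is arbitrary, $0<\gamma\le2$, and $\gamma<\lambda$; or*

*(b) $\beta<\infty$ and $\gamma=d/\beta$.*

*Then there is $c>0$ such that $\mathcal R(\zeta)\ge c\,\zeta^{2/(1+\gamma)}$ for all sufficiently small $\zeta>0$.*

In the hard instances, only one user has a nonzero cost, and the aggregate is determined by the offset of another agent. In case (a), that cost is a trigonometric polynomial whose frequencies do not depend on $t$ or $\zeta$. Hence the bound holds even if a fixed network with one sinusoidal hidden layer represents the user exactly.

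Together, the two theorems give our main result.

**Theorem 3 (Minimax Exponent)** *Consider the class defined by Assumptions 1–4, with $\eta,\omega>0$ and $\mathcal Q\ge2$. As $\zeta\to0$:*

*(i) If $\beta=\infty$, or if $\beta\ge q$ and $\lambda\le2$, then*
$$\mathcal R(\zeta)=\zeta^{\frac{2}{1+\min\{2,\lambda\}}+o(1)}.$$

*(ii) If $\beta<\infty$ and $q\ge\binom{\beta-1+d}{d}$, then $\mathcal R(\zeta)=\Theta(\zeta^{2\beta/(\beta+d)})$. For $\beta=1$, this applies to every $\mathcal Q\ge2$.*

**Remark 1** Without Assumption 1, the agents other than $o$ can estimate all of $\nabla_2U_{i,t}$ with $d+1$ values per node, and form $\tilde a_{i,\alpha}$ when $v_i$ arrives. Theorem 1 then holds, with the same proof, whenever $|A|\le\mathcal Q/(d+1)$. Theorem 2 remains true for this larger class. In particular, Theorem 3(ii) extends to general rules if $\mathcal Q\ge(d+1)\binom{\beta-1+d}{d}$.

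## 4. Regret Analysis

Lemma 1 describes the estimator (5). Lemmas 2 and 3 bound the size of the region in which $\mathcal Q$ samples can determine a derivative accurately. Lemma 4 turns this into users that are hard to distinguish. Constants denoted by $C$ may change from line to line.

### Preparatory Lemmas

**Lemma 1** *Under the assumptions of Theorem 1, for every active round and conditionally on the held decision $x$,*
$$\|\mathbb E\hat g_t-\nabla F_t(x)\|\le C\bar h^\beta,\qquad \mathbb E\|\hat g_t\|^2\le C\,\Pi\big(\|\nabla F_t(x)\|+\Delta+\bar h^\beta\big)^2 .$$

**Proof** Condition on $k$, and write $\sigma=\sigma_t(x)$ and $a(s)=\sum_i\nabla U_{i,t}(x_i,s)^\top v_i$. Since $\|\sigma-\sigma_{t-D}(x)\|\le D\omega$, the vector $z$ is uniform on a box of volume $2^d\Pi$ that contains $[-1,1]^d$.

We have $\|v_i\|\le1+L_3$. By Assumption 3,
$$a(s)=\sum_{\|\kappa\|_1<\beta}a_\kappa(s-\sigma)^\kappa+O(\|s-\sigma\|^\beta),$$
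with $|a_\kappa|\le C$ for $\kappa\ne0$. Each difference quotient has error $O(\bar h^\beta)$. Thus, for $z\in[-1,1]^d$,
$$\sum_i\sum_{\alpha\in A}\ell_\alpha(-z)\tilde a_{i,\alpha}=\sum_{\|\kappa\|_1<\beta}a_\kappa h^\kappa p_\kappa(z)+O(\bar h^\beta),\qquad p_\kappa(z):=\sum_{\alpha\in A}\ell_\alpha(-z)(z+\alpha)^\kappa .$$
If $\kappa\in A$, interpolation reproduces $v\mapsto(z+v)^\kappa$, because $A$ is a lower set. Hence $p_0=1$ and $p_\kappa=0$ for $\kappa\in A\setminus\{0\}$. If $\kappa\notin A$, then $p_\kappa(0)=0$ and $h^\kappa\le\Delta$. By (3),
$$\sum_i\hat a_{i,t}=\partial_kF_t(x)+p(z)+O(\bar h^\beta),$$
where $p$ has degree at most $\beta+q$, $p(0)=0$, and $|p|\le C\Delta$ on the cube.

By (4), $\mathbb E[\Pi\mathcal K(z)]=1$ and $\mathbb E[\Pi\mathcal K(z)p(z)]=0$. Also $\mathbb E|\Pi\mathcal K(z)|\le C$ and $\mathbb E(\Pi\mathcal K(z))^2\le C\Pi$. Averaging over $k$ gives both claims. ∎

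The next lemma uses two published results.

**Fact 1** (Demailly and Kollár, 2001, Main Theorem 0.2(3)) *Let entire functions $G_\nu$ on $\mathbb C^d$ converge locally uniformly to $G$. If $|G|^{-2c'}$ is locally integrable and $0<c<c'$, then $\limsup_\nu\int_\Omega|G_\nu|^{-2c}<\infty$ for every compact $\Omega\subset\mathbb C^d$.*

**Fact 2** (Yomdin–Gromov lemma; Gromov, 1987; Binyamini and Novikov, 2021) *For all integers $d,K,r\geq1$ there is $C$ with the following property. Let $G$ be a real polynomial of degree at most $K$, and let $S=\{z\in[-1,1]^d:|G(z)|\le\delta\}$ have positive volume. Then $S$ is covered by the images of at most $C$ maps $(0,1)^d\to S$ whose derivatives up to order $r$ are continuous and bounded by $C$.*

Related stability estimates can be found in Phong and Sturm (2000).

**Lemma 2** *Let real polynomials $G_\nu$ on $\mathbb R^d$, of bounded degree, converge to a nonzero polynomial $G$ with leading exponent $\kappa$. If $c>0$ and $c\kappa_j<1$ for all $j$, then*
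$$\limsup_\nu\int_{[-1,1]^d}|G_\nu|^{-c}<\infty .$$

**Proof** Choose $c<c_1<c_2$ with $c_2\kappa_j<1$ for all $j$, and an integer $r\ge2$ with $c_1-d/r>c$.

*Complex estimate.* Let $G^{(1)}(z_2,\dots,z_d)$ be the coefficient of $z_1^{\kappa_1}$ in $G$. Its leading exponent is $(\kappa_2,\dots,\kappa_d)$. Where it is nonzero, we can factor $G=G^{(1)}\prod_{l=1}^{\kappa_1}(z_1-\tau_l)$. If $\kappa_1\ge1$, then
$$\prod_l|z_1-\tau_l|^{-2c_2}\le\sum_l|z_1-\tau_l|^{-2c_2\kappa_1}.$$
The integral of the right-hand side over a fixed disc is bounded independently of the roots. By induction on $d$, $|G|^{-2c_2}$ is locally integrable on $\mathbb C^d$. Fact 1 and Markov's inequality give, for each compact $\Omega\subset\mathbb C^d$ and all large $\nu$,
$$\operatorname{vol}_{2d}\{z\in\Omega:|G_\nu(z)|\le\delta\}\le C_\Omega\,\delta^{2c_1}\qquad\text{for all }\delta>0. \tag{8}$$

*Transfer to the real cube.* Let $\delta\in(0,1]$, and suppose that $S=\{z\in[-1,1]^d:|G_\nu|\le\delta\}$ has volume $v>0$. The constants below do not depend on $\nu$ or $\delta$.

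By Fact 2 and the area formula, one of the maps $\varphi$ has a point $y_0$ with $|\det\varphi'(y_0)|\ge v/C$. Let $p$ be the Taylor polynomial of $\varphi$ at $y_0$ of degree $r-1$, and put $\tau=\delta^{1/r}/3$. Some cube of side $\tau$ with vertex $y_0$ lies in $(0,1)^d$. On this cube $\|p-\varphi\|\le C\delta$. Since the $G_\nu$ are uniformly Lipschitz on bounded sets, $|G_\nu\circ p|\le C\delta$ there.

The polynomial $G_\nu\circ p$ has bounded degree. After rescaling, equivalence of norms shows that $|G_\nu\circ p|\le C\delta$ also on the complex polydisc $\mathbb D$ of center $y_0$ and radius $\tau$. The coefficients of $p$ are bounded, so $p(\mathbb D)$ lies in a fixed compact set. By (8), its volume is at most $C\delta^{2c_1}$.

The real Jacobian of the holomorphic map $p$ is $|\det p'|^2$. By Bézout's theorem, each point has at most $r^d$ nondegenerate preimages. The sub-mean value inequality and the area formula yield
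$$(\pi\tau^2)^d|\det p'(y_0)|^2\le\int_{\mathbb D}|\det p'|^2\le r^d\operatorname{vol}_{2d}\,p(\mathbb D)\le C\delta^{2c_1}.$$
Since $p'(y_0)=\varphi'(y_0)$, we obtain $v\le C\delta^{c_1-d/r}$. As $c_1-d/r>c$, summing over dyadic values of $\delta$ proves the lemma. ∎

Let $\mathcal P_K$ be the space of real polynomials of degree at most $K$ in $(u,z)\in\mathbb R\times\mathbb R^d$, with the Euclidean norm of the coefficients. For a finite set $Z\subset\mathbb R^{1+d}$, define
$$\Gamma_{Z,K}(z):=\max\{\partial_ug(0,z):\ g\in\mathcal P_K,\ \|g\|\le1,\ g=0\text{ on }Z\}.$$
This measures the uncertainty about the derivative at $(0,z)$ that remains after sampling on $Z$. It is nonnegative and nondecreasing in $K$.

**Lemma 3** *For every $0<\gamma<\lambda$ there are $K\geq 1$ and $C$ such that*
$$\int_{[-1,1]^d}\Gamma_{Z,K}(z)^{-\gamma}\,dz\le C\qquad\text{for all sets }Z\text{ with }|Z|\le\mathcal Q .$$

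**Proof** Suppose not. Then for each $\nu$ there is $Z_\nu$ with $|Z_\nu|\le\mathcal Q$ and $\int\Gamma_{Z_\nu,\nu}^{-\gamma}\ge\nu$. By monotonicity,
$$\int_{[-1,1]^d}\Gamma_{Z_\nu,K}^{-\gamma}\to\infty\qquad\text{for every fixed }K. \tag{9}$$

*Step 1: a limit of the sample sets.* Let $I_{\nu,K}\subset\mathcal P_K$ be the subspace of polynomials vanishing on $Z_\nu$. Its codimension is at most $\mathcal Q$. By compactness of Grassmannians and a diagonal argument, we may assume that $I_{\nu,K}$ converges to a subspace $I_K$ for every $K$.

We have $I_K\subset I_{K+1}$ and $uI_K\subset I_{K+1}$. Thus $I:=\bigcup_KI_K$ is a vector space with $uI\subset I$. Any $\mathcal Q+1$ polynomials lie in some $\mathcal P_K$ and are linearly dependent modulo $I_K$. Hence $I$ has codimension at most $\mathcal Q$ in $\mathbb R[u,z]$.

*Step 2: a derivative halves the budget.* Let $J:=\{\partial_ug(0,\cdot):g\in I\}\subset\mathbb R[z]$. For $g\in I$ we also have $g(0,\cdot)=\partial_u(ug)(0,\cdot)\in J$. Therefore the linear surjection
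$$\mathbb R[u,z]\to\mathbb R[z]^2,\qquad g\mapsto\big(g(0,\cdot),\partial_ug(0,\cdot)\big)$$
maps $I$ into $J\times J$. It follows that $2\operatorname{codim}J\le\mathcal Q$.

Let $A\subset\mathbb N^d$ consist of the exponents that are not the leading exponent of any element of $J$. The monomials $z^\alpha$, $\alpha\in A$, are linearly independent modulo $J$. Hence $|A|\le q$.

*Step 3: the lattice problem.* We claim that the convex hull of $\mathbb N^d\setminus A$ meets the open set $O=(-\infty,1/\gamma)^d$. Otherwise, some $w\ne0$ satisfies $\sup_{v\in O}w^\top v\le w^\top\alpha$ for all $\alpha\notin A$. The supremum is finite, so $w\ge0$. If we scale $w$ so that $\|w\|_1=\gamma$, the supremum equals $1$. Then $A_w\subset A$, and (7) gives $\lambda\le\gamma$, a contradiction.

Since $O$ is open, it contains a convex combination with rational coefficients. Thus there are $\alpha^1,\dots,\alpha^M\in\mathbb N^d\setminus A$, possibly repeated, whose sum $\kappa$ satisfies $\kappa_j<M/\gamma$ for all $j$.

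*Step 4: back to the sample sets.* Choose $K$ and $g_1,\dots,g_M\in I_K$ such that $\partial_ug_l(0,\cdot)$ has leading exponent $\alpha^l$. Choose $g_{l,\nu}\in I_{\nu,K}$ converging to $g_l$, and set
$$G_\nu:=\prod_{l=1}^M\partial_ug_{l,\nu}(0,\cdot).$$
The norms $\|g_{l,\nu}\|$ are bounded, so $|G_\nu|\le C\,\Gamma_{Z_\nu,K}^M$. The limit of $G_\nu$ has leading exponent $\kappa$. Lemma 2 with $c=\gamma/M$ now contradicts (9). ∎

For the hard instances, set
$$\bar\mu:=\frac{\mu+L_1}2,\qquad B_0:=\min\Big\{\frac{L_1-\mu}2,\frac B{\sqrt{d+1}},\frac\eta{2\sqrt d}\Big\},\qquad \omega_0:=\min\Big\{1,\frac\omega{2N\sqrt d}\Big\},$$
and let $\xi$ be uniform on $[-\omega_0,\omega_0]^d$.

**Lemma 4** *Let $\beta,\gamma$ be as in Theorem 2. There is $C$ such that, for all sufficiently small $\epsilon>0$, there are random smooth functions $H_\theta(y,s)$ on $\mathbb R\times\mathbb R^d$, indexed by $|\theta|\le\epsilon$ and jointly distributed with $\xi$, with the following properties.*

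1. *$\partial_yH_\theta(\theta,\xi)=-\bar\mu\theta$.*
2. *All partial derivatives of $H_\theta$ of orders $1,\dots,\beta+1$ are bounded by $B_0$.*
3. *Fix any $\mathcal Q$ points, and let $P_\theta$ be the joint law of $\xi$ and of the values of $H_\theta$ at these points. Then $\operatorname{aff}(P_\theta,P_{-\theta})\ge1-C\epsilon^\gamma$.*

**Proof** *Case (a).* Take $K$ from Lemma 3. Let $z:=\sin(\xi/K)$, entrywise. This vector has a bounded density on $[-1,1]^d$. Given $\xi$, consider the hyperplane
$$\mathcal V:=\{W\in\mathcal P_K:\partial_uW(0,z)=0\}.$$
Draw $W\in\mathcal V$ with density $\chi^2$, where $\chi(W)$ is proportional to $\max\{0,\rho-\|W\|\}$ and $\rho:=B_0/(2\sqrt{\dim\mathcal P_K})$. Define
$$b_\theta(W):=-\frac{K\bar\mu\theta}{\cos(\theta/K)}-\partial_uW\big(\sin(\theta/K),z\big),\qquad g_\theta:=W+b_\theta(W)\,u,$$
$$H_\theta(y,s):=g_\theta\big(\sin(y/K),\sin(s/K)\big).$$
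Property 1 follows by differentiation.

The map $b_\theta$ is affine. Since $\partial_uW(0,z)=0$ on $\mathcal V$, it satisfies $|b_\theta(W)|\le C\epsilon(1+\|W\|)$ there. Hence $\|g_\theta\|\le2\rho$ for small $\epsilon$. Under the sine substitution, each monomial becomes a combination of complex exponentials with frequencies in $[-1,1]^{1+d}$ and coefficients of total modulus at most $1$. Every partial derivative of $H_\theta$ is therefore bounded by $\sqrt{\dim\mathcal P_K}\,\|g_\theta\|\le B_0$. This is Property 2.

For Property 3, let $Z$ be the image of the $\mathcal Q$ points under the sine substitution. By Lemma 3, $\Gamma:=\Gamma_{Z,K}(z)$ is almost surely positive. Let $g^\circ$ attain the maximum that defines it, and set $W^\circ:=u-g^\circ/\Gamma$. Then $W^\circ\in\mathcal V$ and $W^\circ=u$ on $Z$. Since $\Gamma$ is bounded above, $\|W^\circ\|\le C/\Gamma$. Thus $g_\theta$ coincides on $Z$ with
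$$S_\theta(W):=W+b_\theta(W)W^\circ .$$
The affine map $S_\theta:\mathcal V\to\mathcal V$ satisfies $\|S_\theta(W)-W\|\le\delta(1+\|W\|)$, with $\delta:=C\epsilon/\Gamma$.

If $\delta\le1/2$, this map is invertible, and the square root of the density of $S_\theta(W)$ is $|\det S_\theta'|^{-1/2}\chi\circ S_\theta^{-1}$. This function is within $C\delta$ of $\chi$ in $L^2(\mathcal V)$, because $\chi$ is Lipschitz with bounded support. The constant does not depend on $z$, since $\chi$ is radial. The same holds for $-\theta$. Hence the laws of $S_{\theta}(W)$ and $S_{-\theta}(W)$ have affinity at least $1-C\delta^2$.

Evaluation on $Z$ cannot decrease the affinity. For every value of $\delta$, the conditional affinity of the samples given $\xi$ is therefore at least
$$1-C\min\{1,\delta^2\}\ge1-C(\epsilon/\Gamma)^\gamma,$$
where we used $\gamma\le2$. The law of $\xi$ does not depend on $\theta$, so $\operatorname{aff}(P_\theta,P_{-\theta})$ is the mean of these conditional affinities. Lemma 3 gives Property 3.

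*Case (b).* Fix a smooth function $\psi$ supported in $[-1,1]^d$ with $\psi(0)=1$. For a scalar $h\in(0,1]$, put
$$H_\theta(y,s):=-\bar\mu\,\theta\, h\,\sin\Big(\frac{y-\theta}h\Big)\,\psi\Big(\frac{s-\xi}h\Big).$$
Property 1 is immediate. Derivatives of order $k\le\beta+1$ are bounded by $C\epsilon h^{1-k}\le C\epsilon h^{-\beta}$, so $h:=(C\epsilon/B_0)^{1/\beta}$ gives Property 2. All sampled values vanish, for both signs, unless $\|s-\xi\|_\infty\le h$ for some sampled point $(y,s)$. This event has probability at most $\mathcal Q(h/\omega_0)^d\le C\epsilon^{d/\beta}$, which gives Property 3. ∎

### Proof of Theorem 1

Let $m':=m+3D$, and consider an epoch that starts at $t_0$ with decision $x$. The map $x\mapsto x-\nabla F_t(x)/L_1$ is a contraction with factor $1-\mu/L_1$ and fixed point $x_t^\star$. Hence, for every $t$ in the epoch,
$$\|x-\nabla F_t(x)/L_1-x^\star_{t_0+m'}\|\le(1-\mu/L_1)\|x-x_{t_0}^\star\|+m'\zeta .$$
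Moreover, $\|\nabla F_t(x)\|\le L_1(\|x-x^\star_{t_0}\|+m'\zeta)$.

Given $x$, the $m$ estimates $\hat g_t$ are independent. Let $E_j$ be the root mean square of $\|x-x_{t_0}^\star\|$ in epoch $j$. Lemma 1, Minkowski's inequality, and nonexpansiveness of $P_X$ give
$$E_{j+1}\le\Big(1-\frac\mu{L_1}\Big)E_j+m'\zeta+C\bar h^\beta+C\sqrt{\frac\Pi m}\,\big(E_j+m'\zeta+\Delta+\bar h^\beta\big).$$
If $m/\Pi$ exceeds a suitable constant, the total coefficient of $E_j$ is at most $1-\mu/(2L_1)$. Iterating, we obtain
$$E_j\le\Big(1-\frac\mu{2L_1}\Big)^j\operatorname{diam}X+C\Big(m\zeta+\bar h^\beta+\Delta\sqrt{\Pi/m}\Big).$$
Each round of epoch $j$ has expected regret at most $\frac{L_1}2(E_j+m'\zeta)^2$. Summing over the rounds proves (6). ∎

### Proof of Theorem 2

Let $m:=\lfloor c_0\zeta^{-\gamma/(1+\gamma)}\rfloor$ and $\epsilon:=m\zeta$. With $C$ from Lemma 4, choose $c_0>0$ so that
$$2mC\epsilon^\gamma\le2Cc_0^{1+\gamma}\le1/2 .$$
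As $\zeta\to0$, we have $\epsilon=\Theta(\zeta^{1/(1+\gamma)})$.

*The random instance.* Split time into blocks of $2m$ rounds, and give each block an independent uniform sign $\varsigma$. In the $j$-th round of a block, set $\theta_t:=\varsigma\,\zeta\min\{j,2m-j\}$. Given the signs, draw the pairs $(\xi_t,H_t)$ independently from Lemma 4 with parameter $\theta_t$. With $y$ the first coordinate of $x_1$, define
$$V_{i,t}:=\tfrac{\bar\mu}2\|x_i\|^2,\qquad U_{1,t}(x_1,s):=H_t(y,s),\qquad \phi_{2,t}:\equiv N\xi_t .$$
All other users' costs and aggregation rules are zero.

Then $F_t(x)=\frac{\bar\mu}2\|x\|^2+H_t(y,\xi_t)$. By Property 2, its Hessian lies between $\mu I$ and $L_1I$. By Property 1, its minimizer is $\theta_te_1$. This point belongs to $X$ for small $\zeta$ and moves by at most $\zeta$ per round. Assumption 1 holds with $l_{i,t}=0$. The remaining bounds in Assumptions 3 and 4 follow from the definitions of $B_0$ and $\omega_0$.

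*Indistinguishability.* Fix an algorithm and its random seed. Let $O_t$ consist of $\xi_t$ and the feedback of agent 1 in round $t$. All other data revealed in that round are determined by $O_t$. Agent 2 sees $\xi_t$, but its messages arrive after agent 1 has sampled. Hence both $x_t$ and the batch of agent 1 are functions of $O_1,\dots,O_{t-1}$.

Condition on the observations preceding a block, which are independent of its sign. For every history, Property 3 shows that the laws of the next observation under the two signs have affinity at least $1-C\epsilon^\gamma$. Integrating one round at a time, the laws $P^+$ and $P^-$ of all observations in the block satisfy
$$\operatorname{aff}(P^+,P^-)\ge(1-C\epsilon^\gamma)^{2m}\ge1/2 .$$
Thus $\int\min(dP^+,dP^-)\ge1/8$.

*Regret.* Let $y_t$ be the first coordinate of $x_{1,t}$. For every round of the block,
$$\mathbb E(y_t-\theta_t)^2\ge\frac12\int\big[(y_t-|\theta_t|)^2+(y_t+|\theta_t|)^2\big]\min(dP^+,dP^-)\ge\frac{\theta_t^2}8 .$$
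The block average of $|\theta_t|$ is $\epsilon/2$, so that of $\theta_t^2$ is at least $\epsilon^2/4$. By strong convexity, the expected regret of each complete block is at least $\mu\epsilon^2/64$ per round.

This bound is preserved by averaging over the seed. For every $T$, some fixed instance has expected regret at least equal to the average over instances. Therefore $\mathcal R(\zeta)\ge\mu\epsilon^2/64$. ∎

### Proof of Theorem 3

Fix a finite integer $\beta'$ with $1\le\beta'\le\beta$, and run RAI with order $\beta'$. For an exponent $\gamma$ specified below, let $\epsilon:=\zeta^{1/(1+\gamma)}$ and $m:=\lceil C'\epsilon^{-\gamma}\rceil$, with $C'$ a large constant. Then $m\zeta=O(\epsilon)$. We use two designs.

*Interpolation design.* Let $w$ satisfy $|A_w|\le q$ and $w_j\ge1/\beta'$ for all $j$. Take $A=A_w$, $h_j=\epsilon^{w_j}$, and $\gamma=\|w\|_1$. Then $\bar h^{\beta'}\le\epsilon$, $\Delta\le\epsilon$, and $\Pi=O(\epsilon^{-\gamma})$.

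*Averaging design.* Take $A=\{0\}$, $h_j=\epsilon^{1/\beta'}$, and $\gamma=2+(d-2)/\beta'$. Then $\bar h^{\beta'}=\epsilon$, $\Pi=O(\epsilon^{-d/\beta'})=O(\epsilon^{-\gamma})$, and $\Pi\Delta^2/m=O(\epsilon^2)$.

In both cases, Theorem 1 gives $\mathcal R(\zeta)=O(\zeta^{2/(1+\gamma)})$.

For (i), a minimizer of (7) satisfies $w_j\ge1/q$. The interpolation design with $\beta'=q$ therefore attains $\gamma=\lambda$. If $\beta=\infty$, the averaging design attains values of $\gamma$ arbitrarily close to $2$. Theorem 2(a) gives the converse for every positive $\gamma<\min\{2,\lambda\}$.

For (ii), take $\beta'=\beta$ and $w_j=1/\beta$. Then $|A_w|=\binom{\beta-1+d}d\le q$ and $\gamma=d/\beta$. Theorem 2(b) gives the converse. ∎

## 5. Numerical Examples

We evaluate the exponent of Theorem 3 under Assumptions 1–4.

For a scalar aggregate, $\lambda_1(q)=1/q$. The two parts of Theorem 3 then cover every smoothness order. The exponent is $2k/(k+1)$, with $k=\min\{\beta,q\}$.

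For a planar aggregate, let $N_q(r)$ be the $(q+1)$-th smallest of the numbers $\alpha_1+r\alpha_2$, $\alpha\in\mathbb N^2$, counted with multiplicity. Rescaling (7) gives $\lambda_2(q)=\min_{r\ge1}(1+r)/N_q(r)$. Table 1 lists the first values.

| $\mathcal Q$ | 2–3 | 4–5 | 6–9 | 10–11 | 12–15 | 16–17 |
|---|---|---|---|---|---|---|
| optimal $w$ | $(1,1)$ | $(\frac12,1)$ | $(\frac12,\frac12)$ | $(\frac13,\frac12)$ | $(\frac13,\frac13)$ | $(\frac14,\frac38)$ |
| $\lambda$ | $2$ | $3/2$ | $1$ | $5/6$ | $2/3$ | $5/8$ |
| exponent of $\zeta$ | $2/3$ | $4/5$ | $1$ | $12/11$ | $6/5$ | $16/13$ |

*Table 1: Minimax exponents for $d=2$ and $\beta=\infty$.*

Some optimal designs use different scales in the two coordinates, although the problem class treats the coordinates symmetrically.

In general dimension,
$$d\,(d!\,q)^{-1/d}\le\lambda_d(q)\le d/k\qquad\text{whenever }\binom{k-1+d}d\le q. \tag{10}$$
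The right inequality follows by taking $w_j=1/k$. The left one is the volume argument of de Fernex et al. (2004). The unit cubes based at $A_w$ cover a simplex of volume $1/(d!\prod_jw_j)$, and this volume is at least $d^d/(d!\,\|w\|_1^d)$.

By (10), the exponent for $\beta=\infty$ is $2-\Theta(\mathcal Q^{-1/d})$ as $\mathcal Q\to\infty$ with $d$ fixed. On the other hand, it equals $2/3$ whenever $2\le\mathcal Q\le2(d/2)^d/d!$. Thus exponentially many samples in $d$ are needed to improve on the exponent obtained with two.

For the values $d=2$ and $\mathcal Q=100$ used in Brumali et al. (2024), (10) places the exponent between $18/11$ and $5/3$ for $\beta=\infty$. For $\beta=1$ it is $2/3$. These are worst-case exponents, and they do not describe the particular quadratic costs simulated there.

## 6. Conclusions

We determined how far the dependence on the minimizer drift can be improved in personalized aggregative optimization with exact batch feedback. Under Assumptions 1–4, the floor due to local variations and learning errors can be removed, but no fixed sample budget achieves the rate $\zeta^2$ when $\eta,\omega>0$. For every $d$ and every $\mathcal Q\ge2$, we obtained the minimax exponent both for Lipschitz gradients and for infinitely smooth users' costs.

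For $d\ge2$, our bounds leave gaps for some intermediate smoothness orders and for general aggregation rules. We have not optimized the dependence on the network or on the condition number. Noisy feedback and sequential queries within a round are also left open.
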